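# The Price of Non-stationarity in Variance Estimation for Banded Quadratic Forms of High-dimensional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ANOVA test of Zhang (2025) is built on a centered sum $Q$ of inner products of $d$-dimensional observations at lags between $B$ and $B_1$. We determine when the variance of $Q$ can be estimated. We assume $(M,\alpha)$-short-range dependence with $M\ge4$ and $\alpha>2$, a non-degenerate variance, $B\to\infty$, and $2B\le B_1=o(T)$, where $T$ is the sample size. Without stationarity, a uniformly consistent estimator exists if and only if $d=o(B_1B^{2\alpha-1})$. When $d\asymp T^\gamma$ and the bandwidths are distinct powers of $T$, we find a second, strictly larger critical value of $\gamma$. Below it, $Q$ is asymptotically normal, and its variance is estimable under strict stationarity. Above it, both properties fail. Between the two critical values, $Q$ is therefore asymptotically normal, yet no bootstrap is uniformly valid for non-stationary data. For $d\asymp T$ and a short bootstrap bandwidth, we also find, up to boundary cases, the bandwidths for which the ANOVA test has the correct size.

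## 1 Introduction

Suppose $\boldsymbol\epsilon_1,\dots,\boldsymbol\epsilon_T\in\mathbf R^d$ is a stretch of a mean-zero time series. For integer bandwidths $B<B_1$, define

$$
\mathcal D=\{(s,t):1\le s<t\le T,\ B\le t-s\le B_1\},\qquad
Q=\sum_{(s,t)\in\mathcal D}\left(\boldsymbol\epsilon_s^\top\boldsymbol\epsilon_t-\mathbf E[\boldsymbol\epsilon_s^\top\boldsymbol\epsilon_t]\right).\tag{1}
$$

Zhang (2025) based an ANOVA test for non-stationary data on such forms. For $d\asymp T$, that paper proved a moment inequality, a Gaussian approximation, and the consistency of a kernel estimator of $\operatorname{Var}(Q)$. All three results require $B\gg T^{2/\alpha}$, where $\alpha$ is the decay exponent of the temporal dependence.

This paper asks how far these results can be extended, by any method. The Gaussian approximation and variance estimation turn out to have different limits, and the difference is caused by non-stationarity. The following process shows the mechanism.

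**Example 1.** Let $(\mathbf z_t,\xi_t)\in\mathbf R^d\times\mathbf R$ be i.i.d. standard normal vectors. For a function $f$, define

$$
G_t=\frac1{\sqrt B}\sum_{j=0}^{B-1}\xi_{t-j},\qquad
\boldsymbol\epsilon_t=\mathbf z_t+\frac{f(G_t)}{B^{\alpha+1}}\sum_{j=B}^{2B-1}\mathbf z_{t-j}.\tag{2}
$$

Take $f=\sin$ and compare two data generating processes.

1. **Random coefficients:** the stationary process (2).
2. **Frozen coefficients:** the non-stationary Gaussian process obtained by replacing $f(G_t)$ with fixed numbers $a_t\in[-1,1]$.

Put

$$
\sigma^2=d\,|\mathcal D|,\qquad \rho=\frac{d}{B_1B^{2\alpha-1}}.\tag{3}
$$

With frozen coefficients, $\operatorname{Var}(Q)\sim\sigma^2$, as for white noise. With random coefficients, $\operatorname{Var}(Q)\asymp(1+\rho)\sigma^2$, because all $d$ coordinates share the same weak, slowly moving coefficient.

**Remark 1.** A sample from the first process is also a sample from the second, with randomly chosen $a_t$. Hence the data cannot reveal which variance is the right one. Assuming stationarity excludes the second description.

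We prove that Example 1 is the worst case: the variance is uniformly estimable exactly when $\rho\to0$. We then show that the Gaussian approximation survives well beyond this point. Let $d\asymp T^\gamma$, $B\asymp T^{\kappa_1}$ and $B_1\asymp T^{\kappa_2}$, with $0<\kappa_1<\kappa_2<1$. For data with $M$ moments, define

$$
\gamma_V=\kappa_2+(2\alpha-1)\kappa_1,\qquad
\gamma_G=\gamma_V+\min\Big\{1+\kappa_1-\frac4M,\ (1-\kappa_1)\Big(1-\frac2M\Big)\Big\}.\tag{4}
$$

For $M\ge4$, $\alpha>2$ and non-degenerate variances, Table 1 gives our main results. Each property is understood uniformly over the dependence class. The two terms in the minimum come from two different stationary counterexamples, which exchange roles at $\kappa_1=1/(M-1)$.

*Table 1: The three regimes.*

| | $\gamma<\gamma_V$ | $\gamma_V\le\gamma<\gamma_G$ | $\gamma>\gamma_G$ |
|---|---|---|---|
| $Q$ is asymptotically normal | yes | yes | no |
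| Variance estimable under strict stationarity | yes | yes | no |
| Variance estimable without stationarity | yes | no | no |

Section 2 reviews earlier work, and Section 3 defines the model and two variance estimators. Section 4 states the results on $Q$. Section 5 applies them to the ANOVA test, and Section 6 concludes. The proofs are in the appendices.

**Notation:** We write $|\mathbf a|$ for the Euclidean norm, $\|X\|_q=(\mathbf E|X|^q)^{1/q}$, and $\|\mathbf X\|_*=\sup_{|\mathbf a|=1}\|\mathbf a^\top\mathbf X\|_M$. The standard normal distribution function is $\Phi$. Time intervals consist of integers. Positive constants $c,C$ may change between lines and do not depend on $T,d,B,B_1$ or the process. All inequalities are for sufficiently large $T$.

## 2 Related literature

**Quadratic forms of high-dimensional time series.** Wang and Shao (2020) and Zhang, Chen and Qiu (2025) removed small lags from U-statistics to test means of dependent data. The work closest to ours is Zhang (2025), whose dependence condition is a version of that of Wu (2005) for linear combinations. We also use that paper's device of splitting each inner product into an independent part and a remainder. Zhang (2026) extended the moment inequality to matrix coefficients, assuming $M,\alpha>8$, $d=O(T)$ and $\kappa_1>5/(2\alpha-4)$. Wang, Zhou, Liu and Feng (2026) derived Gaussian limits under cumulant conditions that make fourth-order cumulants negligible. These results give sufficient conditions. In the middle regime of Table 1, fourth-order cumulants can dominate the variance.

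Martingale and $m$-dependent approximations of scalar quadratic forms appear in Xiao and Wu (2012). Zhang and Wu (2017) used heavy tails to show that a dimension condition for maxima is sharp, and our first counterexample in Appendix A.6 is in that spirit. Fischer (2019) proved normal approximations for sums with several scales of local dependence by Stein's method. Lemma A.5 is an elementary one-dimensional result of that type.

**Variance estimation under heterogeneity.** The kernel estimator below is the conditional variance of the second-order wild bootstrap of Zhang, Paparoditis and Politis (2024), which builds on Shao (2010). Our estimator for stationary data is the subseries estimator of Carlstein (1986). The confounding of varying means with dependence is a known idea. Liu, Gao and Samworth (2021) used it for change point lower bounds, and Yap (2026) used it to prove an impossibility result for quadratic variance estimators under heterogeneous means. In our problem the mean is known, and the confounding occurs in the autocovariances. The lower bound covers all estimators and is matched by an upper bound.

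## 3 Setting and Methodology

### 3.1 Classes of short-range dependent processes

Let $e_t$, $t\in\mathbf Z$, be independent random variables or vectors. Let $\boldsymbol\epsilon_t=g_t(\dots,e_{t-1},e_t)$ have mean zero. The functions and the laws may depend on $T$. Let $\boldsymbol\epsilon_t(j)$ result from replacing $e_{t-j}$ with an independent copy, and set

$$
\delta_j=\sup_t\|\boldsymbol\epsilon_t-\boldsymbol\epsilon_t(j)\|_*,\qquad \Theta_s=\sum_{j\ge s}\delta_j .
$$

**Definition 3.1.** Fix $c_0\in(0,1/2]$ and a constant $\Lambda$ that is sufficiently large in terms of $M$ and $\alpha$.

- $\mathcal P$ is the class of processes with $\Theta_s\le\Lambda(1+s)^{-\alpha}$ for all $s\ge0$.
- $\mathcal S\subset\mathcal P$ is the stationary subclass, in which the $e_t$ are i.i.d. and $g_t$ does not depend on $t$.
- $\mathcal P^+$ and $\mathcal S^+$ consist of the members of these classes with $\operatorname{Var}(Q)\ge c_0\sigma^2$.

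The class $\mathcal P$ is Definition 4.1 of Zhang (2025) with an explicit constant. The moment condition of that definition follows, since $\|\boldsymbol\epsilon_t\|_*\le\Theta_0$. The lower bound on the variance is the non-degeneracy condition of Theorem 4.3 there.

**Assumptions:**

1. $M\ge4$ and $\alpha>2$ are fixed, $B\to\infty$, and $2B\le B_1=o(T)$.
2. $d\asymp T^\gamma$, $B\asymp T^{\kappa_1}$ and $B_1\asymp T^{\kappa_2}$, where $\gamma>0$ and $0<\kappa_1<\kappa_2<1$.

Assumption 1 gives $\sigma^2\asymp dTB_1$.

### 3.2 Constructing the variance estimators

An estimator $\widehat V$ is a non-negative, possibly randomized function of $\boldsymbol\epsilon_1,\dots,\boldsymbol\epsilon_T$. It is *uniformly consistent* on a class if $\widehat V/\operatorname{Var}(Q)\to1$ in probability, uniformly over the class. The mean is treated as known until Section 5.

Let $\mathcal K$ be a continuous, even, non-negative and integrable kernel. Assume it decreases on $[0,\infty)$, satisfies $\mathcal K(0)=1$, and has a non-negative integrable Fourier transform. An example is $e^{-x^2/2}$. For $H\ge1$, the estimator of Zhang (2025) is

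$$
\widehat V_H=|\vartheta|_{\mathcal K}^2,\qquad
\vartheta_t=\sum_{s:(s,t)\in\mathcal D}\boldsymbol\epsilon_s^\top\boldsymbol\epsilon_t,\qquad
|y|_{\mathcal K}^2=\sum_{t,t'=1}^T\mathcal K\Big(\frac{t-t'}H\Big)y_ty_{t'} .
$$

That paper takes $H\gg B_1^2$. We will take $H\le B$.

For stationary data, let $L=\lfloor\log T\rfloor$, and let $I_1,\dots,I_L$ be consecutive intervals of length $\lfloor T/L\rfloor$ starting at $1$. Define

$$
\widetilde V=\sum_{k=1}^L(W_k-\overline W)^2,\qquad
W_k=\sum_{(s,t)\in\mathcal D\cap I_k^2}\boldsymbol\epsilon_s^\top\boldsymbol\epsilon_t,\qquad \overline W=\frac1L\sum_{k=1}^LW_k .
$$

## 4 Analysis of the quadratic form

For coefficients $|b_{st}|\le1$ that vanish outside $\mathcal D$, let $Q(b)$ be the sum in (1) with weights $b_{st}$. We begin with the order of its moments.

**Theorem 4.1.** Suppose Assumption 1 holds. For every process in $\mathcal P$ and every $b$,

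$$
\|Q(b)\|_{M/2}\le C\sigma\sqrt{1+\rho}.
$$

The process (2) with $f=\sin$ belongs to $\mathcal S^+$ and satisfies $\|Q\|_2\ge c\sigma\sqrt{1+\rho}$.

The next theorem gives the limit of variance estimation for non-stationary data.

**Theorem 4.2.** Suppose Assumption 1 holds.

(i) If $\rho\to0$, $H\to\infty$ and $H\le B$, then $\widehat V_H$ is uniformly consistent on $\mathcal P^+$.

(ii) Every estimator $\widehat V$ satisfies

$$
\sup_{\mathcal P^+}\mathbf{Pr}\left(\Big|\log\frac{\widehat V}{\operatorname{Var}(Q)}\Big|\ge\frac12\log(1+c\rho)-\frac C{B^\alpha}\right)\ge\frac12 .
$$

In particular, a uniformly consistent estimator on $\mathcal P^+$ exists if and only if $\rho\to0$.

**Remark 2.** By Theorem 4.1, the constant $\sigma^2\sqrt{1+\rho}$ has logarithmic error at most $\frac12\log(1+\rho)+C$ on $\mathcal P^+$. So (ii) is sharp up to an additive constant. When $\rho\to\infty$, using the data improves the worst-case ratio error by at most a bounded factor.

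We now turn to the distribution of $Q$. For a fixed $p\in[2,M)$, define

$$
\Delta=\sqrt d\,B_1\Big(\frac T{B_1}\Big)^{1/M}+\frac d{B^{\alpha-1}}\Big(\frac TB\Big)^{1/p}+\frac{d\,T^{2/M}\log T}{B^\alpha}.\tag{5}
$$

**Theorem 4.3.** Suppose Assumption 1 holds.

(i) For every process in $\mathcal P$ and every $b$ with $\|Q(b)\|_2>0$,

$$
\sup_x\left|\mathbf{Pr}\Big(\frac{Q(b)}{\|Q(b)\|_2}\le x\Big)-\Phi(x)\right|\le C\Big(\frac{\Delta}{\|Q(b)\|_2}\Big)^{1/3}\log^3T.\tag{6}
$$

Under Assumption 2 with $\gamma<\gamma_G$, the ratio $Q/\|Q\|_2$ is therefore asymptotically standard normal, uniformly on $\mathcal P^+$.

(ii) Under Assumption 2 with $\gamma>\gamma_G$, there are processes in $\mathcal S^+$ for which

$$
\liminf_{T\to\infty}\ \inf_{m\in\mathbf R,\,s>0}\ \sup_x\left|\mathbf{Pr}(Q\le x)-\Phi\Big(\frac{x-m}s\Big)\right|\ge\frac14 .
$$

**Remark 3.** For $\gamma_V<\gamma<\gamma_G$, the approximation does not come from replacing the data with a Gaussian process. In Example 1, the Gaussian process with the autocovariances of (2) gives a variance of order $\sigma^2$, whereas the true order is $\rho\sigma^2$. The proof instead shows that no short stretch of time makes a large contribution to $Q$, and then forms blocks according to the actual variance.

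Stationarity moves the limit of variance estimation from $\gamma_V$ to $\gamma_G$.

**Theorem 4.4.** Suppose Assumptions 1 and 2 hold.

(i) If $\gamma<\gamma_G$, then $\widetilde V$ is uniformly consistent on $\mathcal S^+$.

(ii) If $\gamma>\gamma_G$, then no estimator is uniformly consistent on $\mathcal S^+$.

**Corollary 4.5.** Suppose Assumptions 1 and 2 hold and $\gamma_V\le\gamma<\gamma_G$. No data-based distribution function $\widehat F$ satisfies $\sup_x|\widehat F(x)-\mathbf{Pr}(Q\le x)|\to0$ in probability uniformly on $\mathcal P^+$. On $\mathcal S^+$, the law $N(0,\widetilde V)$ has this property.

Indeed, by Theorem 4.3, such an $\widehat F$ would make $\{\widehat F^{-1}(3/4)/\Phi^{-1}(3/4)\}^2$ uniformly consistent on $\mathcal P^+$, contrary to Theorem 4.2. The second claim combines Theorems 4.3 and 4.4.

The middle regime occurs already for $d\asymp T$. For instance, $M=10$, $\alpha=5$, $\kappa_1=1/20$ and $\kappa_2=1/4$ give $\gamma_V=0.7$ and $\gamma_G=1.35$.

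## 5 Asymptotic theory for the ANOVA test

Section 4 concerns the centered form. The ANOVA test also needs the omitted expectation to be negligible, which is a stronger requirement.

Consider a fixed number $K\ge2$ of independent series $\mathbf x_{t,k}=\boldsymbol\mu_k+\boldsymbol\epsilon_{t,k}$, $t=1,\dots,T_k$, with $T_k\asymp T$. Let $\mathcal D_k$ be the set of pairs for sample size $T_k$, and let $n_k=|\mathcal D_k|$. Put $\omega_1=K-1$ and $\omega_k=1$ for $k\ge2$. Up to a common scaling of the statistic and its bootstrap version, the statistic of Zhang (2025) and its bootstrap variance are

$$
\widehat R=\sum_{k=1}^K\frac{\omega_k}{n_k}\sum_{\mathcal D_k}\mathbf x_{s,k}^\top\mathbf x_{t,k}-2\sum_{k=2}^K\overline{\mathbf x}_k^\top\overline{\mathbf x}_1,\qquad
\widehat s^{\,2}=\sum_{k=1}^K\frac{\omega_k^2}{n_k^2}\,|\widehat\vartheta_{\cdot,k}|_{\mathcal K}^2 .
$$

Here $\widehat\vartheta_{t,k}$ is $\vartheta_t$ computed from the residuals $\mathbf x_{t,k}-\overline{\mathbf x}_k$. The bootstrap law is $N(0,\widehat s^{\,2})$. With exact bootstrap quantiles, the test of level $a\in(0,1/2)$ rejects when $\widehat R\ge\Phi^{-1}(1-a)\,\widehat s$.

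**Theorem 5.1.** Suppose Assumptions 1 and 2 hold with $\gamma=1$. Let $H\to\infty$, $H\le B$ and $HB_1=o(T)$. Consider the null models in which each error process belongs to $\mathcal P^+$ and the common mean $\boldsymbol\mu$ has entries in $[-1,1]$.

(i) If $2\alpha\kappa_1+\kappa_2>2$ and $\kappa_2<1/2$, the rejection probability tends to $a$ uniformly.

(ii) If $2\alpha\kappa_1+\kappa_2<2$, it tends to $1$ for some stationary Gaussian null models.

(iii) If $\kappa_2>1/2$, it tends to $1/2$ for Gaussian white noise with $\boldsymbol\mu=(1,\dots,1)^\top$.

Table 2 compares the conditions for $d\asymp T$. In this case $\gamma_G>1$ is equivalent to $2\alpha\kappa_1+\kappa_2>4/M$. The other inequality from (4) is $(2\alpha-2)\kappa_1+\kappa_2>2(1-\kappa_1)/M$, and it follows from the first because $\alpha>2$.

*Table 2: Conditions for $d\asymp T$. The last column assumes $M\ge4$ and $\alpha>2$. It is exact in rows 1 and 3, and exact up to equality cases in rows 2 and 4.*

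| Property | Zhang (2025) | This paper |
|---|---|---|
| $\Vert Q\Vert_{M/2}=O(\sigma)$ | $M>4$, $\alpha>4$, $\alpha\kappa_1>2$ | $(2\alpha-1)\kappa_1+\kappa_2\ge1$ |
| Gaussian approximation | $M>8$, $\alpha>4$, $\alpha\kappa_1>2$ | $2\alpha\kappa_1+\kappa_2>4/M$ |
| Variance estimation | $M>8$, $\alpha>14$, $\alpha\kappa_1>2$, $\frac4{2\alpha-3}<\kappa_2<\frac16$ | $(2\alpha-1)\kappa_1+\kappa_2>1$ |
| Size of the test | as in row 3 | $2\alpha\kappa_1+\kappa_2>2$, $\kappa_2<\frac12$, with $H$ as in Theorem 5.1 |

## 6 Conclusion

Under Assumptions 1 and 2, non-stationarity does not change the critical dimension for the Gaussian approximation of a non-degenerate banded quadratic form. It does lower the critical dimension for variance estimation, by the factor $T^{\gamma_G-\gamma_V}$, and no resampling scheme avoids this loss. We have not settled the case $\gamma=\gamma_G$, the range $\alpha\le2$, or variance estimation under covariance stationarity alone. We do not claim that the rate in (6) is optimal.

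## Appendix A: Proofs of the theorems in Section 4

### A.1 Preliminaries

We use three classical inequalities, for $q\ge2$.

- **Burkholder (1973).** Martingale differences, in either time direction, satisfy $\|\sum D_k\|_q\le C_q(\sum\|D_k\|_q^2)^{1/2}$.
- **Rosenthal (1970), in the Hilbert space form of Pinelis (1994).** Independent centered vectors satisfy $\|\,|\sum\mathbf X_k|\,\|_q\le C_q\{(\sum\mathbf E|\mathbf X_k|^2)^{1/2}+(\sum\mathbf E|\mathbf X_k|^q)^{1/q}\}$, in any dimension.
- **Rosenthal (1970).** Independent $X_k\ge0$ satisfy $\|\sum X_k\|_q\le C_q\{\sum\mathbf EX_k+(\sum\mathbf EX_k^q)^{1/q}\}$.

Minkowski's inequality, Hölder's inequality and conditioning give

$$
\begin{gathered}
\|\,|\mathbf X|\,\|_M\le\sqrt d\,\|\mathbf X\|_*,\qquad
\|\mathbf X^\top\mathbf Y\|_{M/2}\le d\,\|\mathbf X\|_*\|\mathbf Y\|_*,\\
\|\mathbf X^\top\mathbf Y\|_M\le\|\,|\mathbf X|\,\|_M\|\mathbf Y\|_*\quad\text{for independent }\mathbf X,\mathbf Y.
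\end{gathered}\tag{A.1}
$$

Summation over dyadic ranges gives $\sum_{j\ge s}j^r\delta_j\le Cs^{r-\alpha}$ for $s\ge1$ and $0\le r<\alpha$.

For $I\subset\mathbf Z$, write $\mathbf E_I=\mathbf E[\,\cdot\mid e_u,\ u\in I]$. These operators contract all the norms above, and $\mathbf E_I\mathbf E_J=\mathbf E_{I\cap J}$. For finite $J$, telescoping and Jensen's inequality give

$$
\|\mathbf X-\mathbf E_{J^c}\mathbf X\|_*\le\sum_{u\in J}\|\mathbf X-\mathbf E_{\{u\}^c}\mathbf X\|_*,\qquad
\|\boldsymbol\epsilon_t-\mathbf E_{\{u\}^c}\boldsymbol\epsilon_t\|_*\le\delta_{t-u},\tag{A.2}
$$

where $\delta_j=0$ for $j<0$.

Define $\mathbf v_{t,j}=(\mathbf E_{[t-j,t]}-\mathbf E_{[t-j+1,t]})\boldsymbol\epsilon_t$ for $j\ge0$. Then $\boldsymbol\epsilon_t=\sum_j\mathbf v_{t,j}$ and $\|\mathbf v_{t,j}\|_*\le\delta_j$. The vector $\mathbf v_{t,j}$ depends only on $e_{t-j},\dots,e_t$, and $\mathbf E_{(t-j,\infty)}\mathbf v_{t,j}=0$. For fixed $j$, these vectors are therefore reversed martingale differences, and

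$$
\Big\|\sum_tc_t\mathbf v_{t,j}\Big\|_*\le C\delta_j\Big(\sum_tc_t^2\Big)^{1/2}.\tag{A.3}
$$

Write $Q(b)=\sum_{i,j\ge0}(N_{ij}+R_{ij})$, where

$$
N_{ij}=\sum_{t-s>j}b_{st}\mathbf v_{s,i}^\top\mathbf v_{t,j},\qquad
R_{ij}=\sum_{t-s\le j}b_{st}\big(\mathbf v_{s,i}^\top\mathbf v_{t,j}-\mathbf E[\mathbf v_{s,i}^\top\mathbf v_{t,j}]\big).
$$

The series converges absolutely in $L^{M/2}$, and $R_{ij}=0$ for $j<B$.

**Lemma A.1.** If $b_{st}=0$ for all $s$ outside an interval of length $n$, then

$$
\|N_{ij}\|_M\le C\delta_i\delta_j\sqrt{dnB_1},\qquad \|R_{ij}\|_{M/2}\le C\delta_i\delta_j\,d\sqrt{nj}.
$$

*Proof.* In $N_{ij}$, the vector $\sum_{t>s+j}b_{st}\mathbf v_{t,j}$ depends only on innovations after time $s$. Its inner products with $\mathbf v_{s,i}$ are reversed martingale differences in $s$. By (A.1) and (A.3), each has $L^M$ norm at most $C\delta_i\delta_j\sqrt{dB_1}$. Burkholder's inequality gives the first bound.

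The sum $R_{ij}$ has at most $nj$ terms, which we split into three groups.

- The terms with $s-i<t-j$ are centered. Grouped by $s$, they form reversed martingale differences.
- The terms with $s-i>t-j$ are centered. Grouped by $t$, they form reversed martingale differences.
- There are at most $n$ terms with $s-i=t-j$. Each depends only on $e_{t-j},\dots,e_t$ and has $L^{M/2}$ norm at most $2d\delta_i\delta_j$.

Burkholder's inequality, (A.1) and (A.3) bound each of the first two groups by $Cd\delta_i\delta_j\sqrt{nj}$. The third group consists of $j+1$ residue classes of independent centered terms. Burkholder's inequality within classes and the Cauchy–Schwarz inequality across classes give the same bound. ∎

The same grouping shows that $\mathbf E[\mathbf v_{s,i}^\top\mathbf v_{t,j}]=0$ unless $j=i+t-s$. Hence

$$
|\mathbf E\vartheta_t|\le d\,\Theta_0\Theta_B\le CdB^{-\alpha}.\tag{A.4}
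$$

Taking $n=T$ in Lemma A.1 gives

$$
\|N_{ij}\|_M\le C\delta_i\delta_j\sigma,\qquad
\sum_{i,j}\|R_{ij}\|_{M/2}\le Cd\sqrt T\,B^{1/2-\alpha}\le C\sigma\sqrt\rho.\tag{A.5}
$$

This proves the upper bound in Theorem 4.1.

**Lemma A.2.** Let $u$ be an integer.

(i) If $b_{st}=0$ unless $s<u\le t$, then $\|Q(b)\|_2\le C\Delta$.

(ii) If $b_{st}=0$ for $s<u$, then $\|Q(b)-\mathbf E_{[u,\infty)}Q(b)\|_2\le C\Delta$.

*Proof.* For (i), apply Lemma A.1 to $N_{ij}$ with $n=B_1$ and to $R_{ij}$ with $n=j$.

For (ii), a term of $N_{ij}$ can involve an innovation before $u$ only if $s<u+i$. A term of $R_{ij}$ can do so only if $s<u+i+j$. The $L^2$ contraction $X\mapsto X-\mathbf E_{[u,\infty)}X$ annihilates all other terms. Apply Lemma A.1 with $n=i$ and $n=i+j$, respectively.

In both parts, summing over $i$ and $j$ gives at most $C(\sqrt d\,B_1+dB^{1-\alpha})\le C\Delta$. ∎

### A.2 Example 1 and the proof of Theorem 4.1

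**Lemma A.3.** Let $f$ be Lipschitz, with $\|f(G_1)\|_M\le1$ and $\|f'(G_1)\|_M\le1$. Then the process (2) belongs to $\mathcal S$. Moreover,

$$
Q=Y-\mathbf EY+Q',\qquad Y=\frac d{B^\alpha}\sum_{t=1}^Tw_tf(G_t),\qquad w_t=\min\Big\{\frac{(t-B)_+}B,1\Big\},\tag{A.6}
$$

where $\mathbf E[Q'\mid\xi]=0$ and $\|Q'\|_2\le C\sigma$.

*Proof.* Replacing one of the variables $\xi_u$ in $G_t$ gives a standard normal $G_t'$. Its correlation with $G_t$ is $\cos\theta=1-1/B$, so $\theta\le CB^{-1/2}$. The pair has the law of $(U_0,U_\theta)$, where $U_\phi=X\cos\phi+X'\sin\phi$ and $X,X'$ are independent standard normal variables. The derivative $\dot U_\phi$ is standard normal and independent of $U_\phi$. Therefore

$$
\|f(G_t)-f(G_t')\|_M\le\int_0^\theta\|f'(U_\phi)\dot U_\phi\|_M\,\mathrm d\phi\le CB^{-1/2}.
$$

The sum of the $\mathbf z$'s in (2) is independent of $\xi$ and has $\|\cdot\|_*$ norm $C\sqrt B$. Thus $\delta_0\le C$, and $\delta_j\le CB^{-\alpha-1}$ for $1\le j<B$. For $B\le j<2B$, only one $\mathbf z$ in that sum changes, which gives the same bound. Finally, $\delta_j=0$ for $j\ge2B$. Hence the process belongs to $\mathcal S$.

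For $t-s\ge B$, the vectors $\boldsymbol\epsilon_s$ and $\boldsymbol\epsilon_t$ can share only $\mathbf z_s$ among the $\mathbf z$'s, and they share it exactly when $t-s<2B$. This gives $\mathbf E[Q\mid\xi]=Y-\mathbf EY$.

Given $\xi$, the coordinate processes are i.i.d. So $\mathbf E\operatorname{Var}(Q\mid\xi)$ is at most $d$ times the variance of the form built from one coordinate. By (A.5) in dimension one, this is at most $CdTB_1$. ∎

Now consider frozen coefficients $a_t\in[-1,1]$. The same bounds on $\delta_j$ hold, so the process belongs to $\mathcal P$. The moving-average operator in (2) has absolute row and column sums at most $B^{-\alpha}$. Hence the covariance matrix $\boldsymbol\Sigma$ of one coordinate path has eigenvalues between $(1-B^{-\alpha})^2$ and $(1+B^{-\alpha})^2$.

Let $\mathbf A$ be the symmetric matrix with entries $1/2$ on $\mathcal D$ and its transpose, and zero elsewhere. Then $\operatorname{Var}_a(Q)=2d\,|\boldsymbol\Sigma^{1/2}\mathbf A\boldsymbol\Sigma^{1/2}|_F^2$ and $2d|\mathbf A|_F^2=\sigma^2$, where $|\cdot|_F$ is the Frobenius norm. Therefore

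$$
(1-B^{-\alpha})^4\sigma^2\le\operatorname{Var}_a(Q)\le(1+B^{-\alpha})^4\sigma^2.\tag{A.7}
$$

In particular, every frozen process belongs to $\mathcal P^+$. The eigenvalue bounds also hold for averages of the matrices $\boldsymbol\Sigma$, which proves the claim about the Gaussian process in Remark 3.

**Proof of Theorem 4.1.** Only the lower bound remains. Let $f=\sin$. The projection of $\sin G_t$ on the linear span of the $\xi_u$ is $e^{-1/2}G_t$. Hence

$$
\operatorname{Var}(Y)\ge\frac{d^2}{eB^{2\alpha}}\operatorname{Var}\Big(\sum_tw_tG_t\Big)\ge\frac{d^2(T-3B)B}{eB^{2\alpha}}\ge c\rho\sigma^2 .
$$

Given $\xi$, the process is a frozen one. By (A.7) and the law of total variance,

$$
V_1:=\operatorname{Var}(Q)\ge(1-B^{-\alpha})^4(1+c\rho)\sigma^2.\tag{A.8}
$$

This proves the lower bound and membership in $\mathcal S^+$. ∎

### A.3 Proof of Theorem 4.2

**1. The proof of (ii).** Let $V_0=(1+B^{-\alpha})^4\sigma^2$ and $E=\{\widehat V\le\sqrt{V_0V_1}\}$. The law of the sample from (2) with $f=\sin$ is a mixture of frozen laws. So either $E$ has probability at least $1/2$ under (2), or $E^c$ has probability at least $1/2$ under some frozen law. On the respective event, the logarithmic error is at least $\frac12\log(V_1/V_0)$. The claim follows from (A.8).

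**2. The proof of (i).** There is a probability measure $\nu$ with $\mathcal K(h/H)=\int e^{\mathrm i\phi h}\nu(\mathrm d\phi)$. Also, $\sum_h\mathcal K(h/H)\le CH$. Thus $|\cdot|_{\mathcal K}$ is a seminorm, and

$$
|y|_{\mathcal K}^2=\int\Big|\sum_te^{\mathrm i\phi t}y_t\Big|^2\nu(\mathrm d\phi)\le CH\sum_ty_t^2.\tag{A.9}
$$

By (A.4) and $H\le B$, we have $|\mathbf E\vartheta|_{\mathcal K}^2\le CHTd^2B^{-2\alpha}\le C\rho\sigma^2$. Applying (A.5) with $b_{st}=\cos\phi t$ and $b_{st}=\sin\phi t$ on $\mathcal D$ then gives, for any value of $\rho$,

$$
\mathbf E\widehat V_H\le C(1+\rho)\sigma^2.\tag{A.10}
$$

Fix $m$, and take $T$ so large that $B>m$. Define $\widetilde\vartheta_t$ like $\vartheta_t$, with $\sum_{j\le m}\mathbf v_{t,j}$ in place of each $\boldsymbol\epsilon_t$. Put $\widetilde Q=\sum_t\widetilde\vartheta_t=\sum_{i,j\le m}N_{ij}$. The same application of (A.5), restricted to $\max(i,j)>m$, gives

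$$
\|Q-\widetilde Q\|_2+\big\|\,|\vartheta-\widetilde\vartheta|_{\mathcal K}\big\|_2\le C\sigma(\Theta_{m+1}+\sqrt\rho).\tag{A.11}
$$

Each $\widetilde\vartheta_t$ is an inner product of two independent vectors. By (A.1) and (A.3), $\|\widetilde\vartheta_t\|_4\le C\sqrt{dB_1}$. It depends only on innovations in $[t-B_1-m,t]$, and $\mathbf E_{(-\infty,t-m)}\widetilde\vartheta_t=0$.

Write $|\widetilde\vartheta|_{\mathcal K}^2=U_1+U_2$, where $U_1$ collects the terms with $|t-t'|\le m$. The remaining terms have mean zero. The preceding properties give

$$
\big|\mathbf EU_1-\|\widetilde Q\|_2^2\big|\le C_m\sigma^2\{1-\mathcal K(m/H)\},\qquad \operatorname{Var}(U_1)\le C_mTB_1(dB_1)^2 .
$$

Next, $U_2=2\sum_t\widetilde\vartheta_tF_t$, where $F_t=\sum_{t'<t-m}\mathcal K((t-t')/H)\widetilde\vartheta_{t'}$. Both sums consist of martingale differences along residue classes modulo $m+1$. Hence $\|F_t\|_4\le C_m\sqrt{HdB_1}$ and $\|U_2\|_2\le C_m\sqrt{TH}\,dB_1$.

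Since $H\to\infty$ and $H\le B_1=o(T)$, we obtain $\mathbf E\big|\,|\widetilde\vartheta|_{\mathcal K}^2-\|\widetilde Q\|_2^2\big|=o(\sigma^2)$ uniformly. Together with (A.11), this gives

$$
\limsup_{T\to\infty}\ \sup_{\mathcal P}\ \sigma^{-1}\big\|\widehat V_H^{1/2}-\|Q\|_2\big\|_2\le C\Theta_{m+1}.
$$

Let $m\to\infty$, and use $\operatorname{Var}(Q)\ge c_0\sigma^2$. ∎

### A.4 Proof of Theorem 4.3(i)

Call a centered $S\in L^2$ *$\tau$-local* if there are finitely many bounded centered variables $X_r$, each a function of the innovations in an interval $J_r$, such that

$$
\Big\|S-\sum_rX_r\Big\|_2\le\tau,\qquad \sup_u\sum_{r:\,u\in J_r}\|X_r\|_\infty\le\tau .
$$

Let $\mathcal N(S)$ be the infimum of such $\tau$. It is homogeneous and subadditive, and $\mathcal N(S)\le\|S\|_2$. It is therefore also subadditive over series that converge in $L^2$. The intervals may have very different lengths, which lets us treat each scale of dependence separately.

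**Lemma A.4.** Let $X_r$ be finitely many functions of the innovations in intervals $J_r$, with no integer in more than five of the intervals. Suppose $|X_r|\le Y_{r,1}+Y_{r,2}+Y_{r,3}$ with $Y_{r,k}\ge0$. For any $p_1,p_2,p_3\ge2$,

$$
\mathcal N\Big(\sum_r(X_r-\mathbf EX_r)\Big)\le CA,\qquad A=\sum_{k=1}^3\Big(\sum_r\mathbf EY_{r,k}^{p_k}\Big)^{1/p_k}.
$$

*Proof.* Approximate $X_r-\mathbf EX_r$ by the centered version of $X_r\mathbf 1_{|X_r|\le3A}$, which is bounded by $6A$. The discarded parts satisfy

$$
\sum_r\mathbf E\big[X_r^2\mathbf 1_{|X_r|>3A}\big]\le9\sum_{k,r}\mathbf E\big[Y_{r,k}^2\mathbf 1_{Y_{r,k}>A}\big]\le9\sum_{k,r}A^{2-p_k}\mathbf EY_{r,k}^{p_k}\le27A^2 .
$$

The intervals split into five families of disjoint intervals. By independence within each family, the total approximation error has $L^2$ norm at most $CA$. ∎

**Lemma A.5.** If $S$ is centered, $\|S\|_2=1$ and $\mathcal N(S)+\|S-\mathbf E_{[1,T]}S\|_2<\tau$, then

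$$
\sup_x|\mathbf{Pr}(S\le x)-\Phi(x)|\le C\tau^{1/3}\log^3T .
$$

*Proof.* We may assume that $\tau$ is small. Apply $\mathbf E_{[1,T]}$ to the variables in the definition of $\mathcal N(S)$. This shows that $S$ is $\tau$-local with all $J_r\subset[1,T]$. Put $S_J=\mathbf E_J\sum_rX_r$, so that $|S_{\{u\}}|\le\tau$.

For adjacent intervals $J,J'$, let $D(J,J')=S_{J\cup J'}-S_J-S_{J'}$. A variable $X_r$ contributes to it only if $J_r$ meets both intervals, and then $J_r$ contains the last point of the left one. Also, $S_J$, $S_{J'}$ and $D(J,J')$ are orthogonal. Hence

$$
|D(J,J')|\le3\tau,\qquad \|D(J,J')\|_2\le\|S_{J\cup J'}\|_2.\tag{A.12}
$$

For disjoint subintervals $J^{(k)}$ of $J$, Bessel's inequality gives $\sum_k\|S_{J^{(k)}}\|_2^2\le\|S_J\|_2^2$.

Bisect an interval $J\subset[1,T]$ repeatedly until only single points remain. This writes $S_J$ as a sum of at most $C\log T$ layers: one layer of terms $D(\cdot,\cdot)$ for each generation, and one layer of terms $S_{\{u\}}$. Within a layer, the terms are independent, centered and bounded by $3\tau$, with total variance at most $\|S_J\|_2^2$. Rosenthal's inequality gives

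$$
\|S_J\|_3\le C(\|S_J\|_2+\tau)\log T.\tag{A.13}
$$

Let $\theta=\tau^{1/3}$. By (A.12), adding one point to $J$ changes $\|S_J\|_2$ by at most $4\tau$. We can therefore partition $[1,T]$ into consecutive intervals $J^{(1)},\dots,J^{(n)}$ such that $\|S_{J^{(k)}}\|_2\le\theta+4\tau$ for all $k$, and $\|S_{J^{(k)}}\|_2\ge\theta$ for $k<n$. Bessel's inequality gives $n\le C\theta^{-2}$.

The variables $S_{J^{(k)}}$ are independent. By (A.12), their sum differs from $S_{[1,T]}$ by at most $3n\tau\le C\theta$, so its variance is $1+O(\theta)$. By (A.13), their third absolute moments sum to at most $C\theta\log^3T$. Finally, $\mathbf{Pr}(|S-S_{[1,T]}|>\theta)\le\tau^2/\theta^2\le\theta$. The Berry–Esseen theorem for independent summands completes the proof. ∎

**Lemma A.6.** Every process in $\mathcal P$ satisfies $\mathcal N(Q(b))\le C\Delta$.

*Proof.* We repeatedly cut the range of $s$ into consecutive blocks and apply Lemma A.4 to the block sums. In each case, a block sum involves only innovations within two block lengths of its block, so the overlap condition holds.

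**1. The terms $N_{ij}$.** Use blocks of length $B_1+i$. There are at most $2T/B_1$ of them, and Lemma A.1 gives

$$
\mathcal N(N_{ij})\le C\delta_i\delta_j\sqrt{d(B_1+i)B_1}\,(T/B_1)^{1/M}.
$$

The sum over $i,j$ is at most a constant times the first term of (5).

**2. Dyadic ranges of $j$.** For $\ell\in\{B,2B,4B,\dots\}$, put $R_i^\ell=\sum_{\ell\le j<2\ell}R_{ij}$.

For $\ell>T$, Lemma A.1 gives $\|R_i^\ell\|_2\le Cd\delta_i\sqrt T\,\ell^{1/2-\alpha}$. These bounds sum to at most $CdT^{1-\alpha}\le C\Delta$.

For $\ell\le T$ and $i\ge\ell$, use blocks of length $i$. There are at most $T$ blocks. By Lemma A.1, each block sum has $L^{M/2}$ norm at most $Cd\,i\delta_i\ell^{-\alpha}$. Hence $\mathcal N(R_i^\ell)\le Cd\,i\delta_i\ell^{-\alpha}T^{2/M}$. These bounds sum to at most $CdB^{-\alpha}T^{2/M}$.

It remains to treat $i<\ell\le T$ with $\delta_i>0$. Write $\mathbf v_s=\mathbf v_{s,i}$ and

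$$
\mathbf u_s=\sum_{\ell\le j<2\ell}\ \sum_{t:\,t-s\le j}b_{st}\mathbf v_{t,j}.
$$

By (A.3), $\|\mathbf u_s\|_*\le C\ell^{1/2-\alpha}$. Use blocks $I$ of length $\ell$, and put $X_I=\sum_{s\in I}\mathbf v_s^\top\mathbf u_s$. Then $R_i^\ell=\sum_I(X_I-\mathbf EX_I)$, with at most $2T/\ell$ blocks.

**3. Truncation.** Let $\lambda=\delta_i\sqrt{d\ell}$. Let $\overline{\mathbf v}_s$ be the centered version of $\mathbf v_s\mathbf 1_{|\mathbf v_s|\le\lambda}$, and put $\widehat{\mathbf v}_s=\mathbf v_s-\overline{\mathbf v}_s$. Both sequences are independent along residue classes modulo $i+1$.

We have $|\overline{\mathbf v}_s|\le2\lambda$ and $\sum_{s\in I}\mathbf E|\overline{\mathbf v}_s|^2\le\lambda^2$. For $q\ge2$ and $|c_s|\le1$, Rosenthal's inequality gives the first of the bounds

$$
\Big\|\,\Big|\sum_{s\in I}c_s\overline{\mathbf v}_s\Big|\,\Big\|_q\le C_q(i+1)\lambda,\qquad
\Big\|\Big(\sum_{s\in I}|\overline{\mathbf v}_s|^2\Big)^{1/2}\Big\|_q\le C_q(i+1)\lambda.\tag{A.14}
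$$

The second follows by averaging the first over random signs $c_s$.

Also, $\|\,|\widehat{\mathbf v}_s|\,\|_M\le2\sqrt d\,\delta_i$ and $\mathbf E|\widehat{\mathbf v}_s|\le2\lambda^{1-M}\mathbf E|\mathbf v_s|^M\le2\sqrt d\,\delta_i/\ell$. Rosenthal's inequality for non-negative variables gives

$$
\Big\|\sum_{s\in I}|\widehat{\mathbf v}_s|\Big\|_M\le C(i+1)\sqrt d\,\delta_i\,\ell^{1/M}.\tag{A.15}
$$

**4. The bounded part.** Define $q$ by $1/q=1/p-1/M$. Split $\mathbf u_s=\mathbf u_s'+\mathbf u_s''$, where $\mathbf u_s'$ contains the terms with $t-j<s-i$. Then

$$
\sum_{s\in I}\overline{\mathbf v}_s^\top\mathbf u_s'=\sum_{\ell\le j<2\ell}\sum_t\mathbf v_{t,j}^\top\sum_{s\in I:\ s-i>t-j}b_{st}\overline{\mathbf v}_s .
$$

For fixed $j$, the innermost sum depends only on innovations after $t-j$. The terms indexed by $t$ are thus reversed martingale differences, and at most $3\ell$ of them are non-zero. By Hölder's inequality and (A.14), each has $L^p$ norm at most $C\sqrt d\,\delta_j(i+1)\lambda$. Burkholder's inequality bounds the whole expression in $L^p$ by $C(i+1)\delta_id\ell^{1-\alpha}$.

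The sum $\mathbf u_s''$ contains at most $i+1$ values of $t$ for each $j$. Hence $\|\mathbf u_s''\|_*\le(i+1)\Theta_\ell$. The Cauchy–Schwarz inequality, Hölder's inequality and (A.14) give

$$
\Big\|\sum_{s\in I}\overline{\mathbf v}_s^\top\mathbf u_s''\Big\|_p\le C(i+1)\lambda\cdot\sqrt{d\ell}\,(i+1)\Theta_\ell .
$$

Together,

$$
\Big\|\sum_{s\in I}\overline{\mathbf v}_s^\top\mathbf u_s\Big\|_p\le C(i+1)^2\delta_i\,d\,\ell^{1-\alpha}.\tag{A.16}
$$

**5. The large part.** Let $\mathbf u_s^\circ=\mathbf E_{[s-i,s]^c}\mathbf u_s$, which is independent of $\widehat{\mathbf v}_s$. By (A.1) and the triangle inequality,

$$
\Big\|\sum_{s\in I}\widehat{\mathbf v}_s^\top\mathbf u_s^\circ\Big\|_M\le C\sqrt d\,\delta_i\,\ell^{3/2-\alpha}.\tag{A.17}
$$

For fixed $t$, the sum over $j$ in $\mathbf u_s$ is empty or telescopes to $b_{st}(\mathbf E_J-\mathbf E_{J'})\boldsymbol\epsilon_t$ for two intervals $J,J'$. The conditional expectations commute, so (A.2) gives

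$$
\|\mathbf u_s-\mathbf u_s^\circ\|_*\le\sum_{u=s-i}^s\ \sum_{t\ge s+B}2\delta_{t-u}\le2(i+1)\Theta_B .
$$

Therefore $\max_{s\in I}|\mathbf u_s-\mathbf u_s^\circ|$ has $L^M$ norm at most $C(i+1)\sqrt d\,B^{-\alpha}\ell^{1/M}$. With (A.15), this yields

$$
\Big\|\sum_{s\in I}\widehat{\mathbf v}_s^\top(\mathbf u_s-\mathbf u_s^\circ)\Big\|_{M/2}\le C(i+1)^2\delta_i\,dB^{-\alpha}\ell^{2/M}.\tag{A.18}
$$

**6. Summation.** The three sums in (A.16)–(A.18) add up to $X_I$. Lemma A.4, with exponents $p$, $M$ and $M/2$, gives

$$
\mathcal N(R_i^\ell)\le C(i+1)^2\delta_i\Big\{d\ell^{1-\alpha}\Big(\frac T\ell\Big)^{1/p}+\sqrt d\,\ell^{3/2-\alpha}\Big(\frac T\ell\Big)^{1/M}+\frac{dT^{2/M}}{B^\alpha}\Big\}.
$$

Since $\alpha>2$, we have $\sum_i(i+1)^2\delta_i\le C$. The first two terms sum geometrically over $\ell$, to at most $CdB^{1-\alpha}(T/B)^{1/p}$ and $C\sqrt d\,T^{1/M}$. The third occurs for at most $C\log T$ values of $\ell$. Each total is at most $C\Delta$. ∎

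**Proof of Theorem 4.3(i).** Apply Lemma A.5 to $Q(b)/\|Q(b)\|_2$, using Lemma A.6 and Lemma A.2(ii) with $u=1$. This proves (6).

Under Assumption 2, divide the three terms of (5) by $\sigma$ and square them. Up to constants and logarithms, the results are powers of $T$ with exponents

$$
-(1-\kappa_2)\Big(1-\frac2M\Big),\qquad
\gamma-\gamma_V-(1-\kappa_1)\Big(1-\frac2p\Big),\qquad
\gamma-\gamma_V-\Big(1+\kappa_1-\frac4M\Big).\tag{A.19}
$$

If $\gamma<\gamma_G$ and $p$ is close to $M$, all three are negative. Then $\Delta\le T^{-\eta}\sigma$ for some $\eta>0$, which proves the uniform convergence. ∎

### A.5 Proof of Theorem 4.4(i)

It suffices to consider an arbitrary sequence of processes in $\mathcal S^+$. Choose $p$ so that $\Delta\le T^{-\eta}\sigma$. Put $Q_k=W_k-\mathbf EW_k$ and $Z_k=\mathbf E_{I_k}Q_k$. By stationarity, the $W_k$ have a common mean and the $Z_k$ are i.i.d.

Lemma A.2(ii) gives $\|Q_k-Z_k\|_2\le C\Delta$. For large $T$, we have $L<B$ and $B_1<\lfloor T/L\rfloor$. So each pair of $\mathcal D$ that lies in no $I_k^2$ crosses the right end of exactly one $I_k$. Lemma A.2(i) then gives

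$$
\Big\|Q-\sum_kZ_k\Big\|_2\le CL\Delta=o(\|Q\|_2).
$$

Thus $L\|Z_1\|_2^2/\operatorname{Var}(Q)\to1$, and $\|Q_1\|_2\sim\|Z_1\|_2\ge c\sigma/\sqrt L$.

By (6) applied to $Q_1$, the ratio $Z_1/\|Z_1\|_2$ converges in law to $N(0,1)$. Its second moment equals one, so its square is uniformly integrable. The weak law for row-wise i.i.d. arrays gives $\sum_kZ_k^2/(L\|Z_1\|_2^2)\to1$ in probability. Also, $\mathbf E[L\overline Z^2]=\|Z_1\|_2^2$. Hence $\sum_k(Z_k-\overline Z)^2/\operatorname{Var}(Q)\to1$ in probability. Finally,

$$
\Big|\widetilde V^{1/2}-\Big(\sum_k(Z_k-\overline Z)^2\Big)^{1/2}\Big|\le\Big(\sum_k(Q_k-Z_k)^2\Big)^{1/2}=O_p(\sqrt L\,\Delta)=o_p(\sigma).\qquad∎
$$

### A.6 Proofs of Theorems 4.3(ii) and 4.4(ii)

We construct processes in $\mathcal S$ with three properties. Here the $\mathbf z_t$ are i.i.d. $N(0,\mathbf I_d)$.

- **(a)** $Q=Y-\mathbf EY+Q'$, with $\|Q'\|_2\le C\sigma$.
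- **(b)** An event $E$, independent of $(\mathbf z_t)$, has probability tending to $1/2$. On $E$, we have $Y=0$ and $\boldsymbol\epsilon_t=\mathbf z_t$ for $t=1,\dots,T$.
- **(c)** $\mathbf{Pr}(Y\ge\Gamma)\to1/2$ for some $\Gamma$ with $\Gamma/\sigma\to\infty$.

Since $\gamma>\gamma_G$, at least one of the following two cases applies.

**1. Isolated shocks: $\gamma>\gamma_V+1+\kappa_1-4/M$.** Let $\mathbf r_t$ be uniform on $\{-1,1\}^d$, and let $\chi_t$ be Bernoulli with mean $(\log2)/T$. Take all $\mathbf z_t,\mathbf r_t,\chi_t$ independent. Define

$$
\mathbf y_t=T^{1/M}\chi_t\mathbf r_t,\qquad \boldsymbol\epsilon_t=\mathbf z_t+\mathbf y_t+B^{-\alpha}\mathbf y_{t-B}.
$$

We have $\|\mathbf y_t\|_*\le C$. So $\delta_0\le C$, $\delta_B\le CB^{-\alpha}$, and all other $\delta_j$ vanish. The process belongs to $\mathcal S$.

For $(s,t)\in\mathcal D$, expand $\boldsymbol\epsilon_s^\top\boldsymbol\epsilon_t$ into nine products. Set aside the products $B^{-\alpha}|\mathbf y_s|^2$, which occur when $t=s+B$. Within each of the nine types, the remaining products are centered and orthogonal, with second moments at most $d$. Hence (a) holds with

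$$
Y=\Gamma\sum_{s=1}^{T-B}\chi_s,\qquad \Gamma=dB^{-\alpha}T^{2/M}.
$$

Property (b) holds with $E=\{\chi_s=0\text{ for }1-B\le s\le T\}$. Finally, $\mathbf{Pr}(Y\ge\Gamma)\to1/2$, and $\Gamma/\sigma\to\infty$ by the third exponent in (A.19).

**2. Rare episodes of dependence: $\gamma>\gamma_V+(1-\kappa_1)(1-2/M)$.** Let $x$ be the median of $G^*=\max_{1\le t\le T}G_t$. Use the process (2) with

$$
f(u)=h\min\{(u-x)_+,1\},\qquad h=\{1-\Phi(x)\}^{-1/M}.
$$

Lemma A.3 applies and gives (a). Property (b) holds with $E=\{G^*\le x\}$. The variables $G_B,G_{2B},\dots$ are independent, so $\Phi(x)^{\lfloor T/B\rfloor}\ge1/2$. Hence $h\ge c(T/B)^{1/M}$.

Put $\varepsilon=1/\log T$ and $n=\lceil B/\log^4T\rceil$. We use three estimates.

- Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1) states that the maximum of $T$ jointly normal standard variables lies in a given interval of length $r$ with probability at most $Cr\sqrt{\log T}$. Hence $\mathbf{Pr}(G^*>x+2\varepsilon)\to1/2$.
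- If $|t-t'|<n$, then $\operatorname{Var}(G_t-G_{t'})\le2/\log^4T$. All such differences in $[1,T]$ are at most $\varepsilon$ in absolute value, except on an event of probability at most $2T^2\exp(-\frac14\log^2T)$.
- The interval $[1,T]$ contains $\lfloor T/(4B)\rfloor$ blocks of length $3B$ separated by gaps of length $B$. Their maxima are i.i.d., so $\mathbf{Pr}(\max_{1\le t\le3B}G_t\le x)\ge2^{-1/\lfloor T/(4B)\rfloor}\to1$.

When all three events occur, the maximum is attained at some $t^*>3B$. Moreover, $w_t=1$ and $G_t\ge x+\varepsilon$ for $t^*-n<t\le t^*$. By (A.6),

$$
Y\ge\Gamma:=dB^{-\alpha}nh\varepsilon\ge\frac{c\,dB^{1-\alpha}(T/B)^{1/M}}{\log^5T}.
$$

The second exponent in (A.19), with $p$ replaced by $M$, shows that $\Gamma/\sigma\to\infty$. This proves (c).

**3. Failure of the Gaussian approximation.** Properties (a)–(c) give $\operatorname{Var}(Q)\ge c\Gamma^2$, so the processes belong to $\mathcal S^+$. Choose $r$ with $\sigma\ll r\ll\Gamma$. The distribution function $F$ of $Q+\mathbf EY$ satisfies

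$$
F(-r)\to0,\qquad F(r)\to\tfrac12,\qquad F(\Gamma/2)\to\tfrac12 .
$$

Suppose that, along a subsequence, normal distribution functions $\Psi$ lie within $1/4-\eta$ of $F$ for some $\eta>0$. Then $\Psi(r)-\Psi(-r)\ge2\eta-o(1)$. This forces both the standard deviation and the mean of $\Psi$ to be $O(r)$. So $\Psi(\Gamma/2)\to1$, a contradiction. This proves Theorem 4.3(ii).

**4. Failure of variance estimation.** White noise $(\mathbf z_t)$ belongs to $\mathcal S^+$ and has $\operatorname{Var}(Q)=\sigma^2$. A uniformly consistent $\widehat V$ must therefore satisfy $\mathbf{Pr}(\widehat V\le2\sigma^2)\to1$ under white noise. By (b), the same event has probability at least $1/2-o(1)$ under the constructed process. There $\operatorname{Var}(Q)/\sigma^2\to\infty$, which proves Theorem 4.4(ii). ∎

## Appendix B: Proof of the theorem in Section 5

**1. Expansion of the statistic.** Let $Q^{(k)}$ be the form (1) for group $k$, and put $\beta_k=\sum_t\mathbf E\vartheta_{t,k}$. Let $m_{t,k}$ be the number of pairs in $\mathcal D_k$ that contain $t$, and put $\pi_{t,k}=m_{t,k}/n_k-2/T_k$. Under the null hypothesis,

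$$
\widehat R=\sum_k\frac{\omega_kQ^{(k)}}{n_k}+\sum_k\frac{\omega_k\beta_k}{n_k}+\sum_{k,t}\omega_k\pi_{t,k}\boldsymbol\mu^\top\boldsymbol\epsilon_{t,k}-2\sum_{k\ge2}\overline{\boldsymbol\epsilon}_k^\top\overline{\boldsymbol\epsilon}_1.\tag{B.1}
$$

We have $n_k=(B_1-B+1)\{T_k-(B+B_1)/2\}$. Thus $|\pi_{t,k}|\le C/T$ for all $t$, and $|\pi_{t,k}|\le CB_1/T^2$ for $B_1<t\le T_k-B_1$. For $t\le B_1/2$, we have $m_{t,k}\le(3/2+o(1))B_1$, so $|\pi_{t,k}|\ge c/T$. Hence $\sum_t\pi_{t,k}^2\asymp B_1/T^2$.

Let $s_\circ=B_1^{-1/2}$, which is the order of $\sigma/n_k$ because $d\asymp T$. By (A.4), (A.3) and (A.1), the last three terms of (B.1), divided by $s_\circ$, are respectively

$$
O\Big(\frac T{B^\alpha\sqrt{B_1}}\Big),\qquad O_p\Big(\frac{B_1}{\sqrt T}\Big),\qquad O_p\Big(\sqrt{\frac{B_1}T}\Big).\tag{B.2}
$$

**2. The effect of fitted residuals.** Drop the group index, and put $\mathbf S=\sum_t\boldsymbol\epsilon_t$. The vector $\mathbf S^\circ=\mathbf E_{[t-i,t]^c}\mathbf S$ is independent of $\mathbf v_{t,i}$. By (A.3) and (A.2), $\|\mathbf S^\circ\|_*\le C\sqrt T$ and $\|\mathbf S-\mathbf S^\circ\|_*\le(i+1)\Theta_0$. So (A.1) gives

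$$
\|\mathbf v_{t,i}^\top\mathbf S\|_2\le C\delta_i\{\sqrt{dT}+d(i+1)\}.
$$

Summing over $i$ gives $\|\boldsymbol\epsilon_t^\top\overline{\boldsymbol\epsilon}\|_2\le C$. Averaging over $t$ gives $\|\overline{\boldsymbol\epsilon}^\top\overline{\boldsymbol\epsilon}\|_2\le C$. Therefore $\|\widehat\vartheta_t-\vartheta_t\|_2\le CB_1$, and (A.9) yields

$$
\mathbf E|\widehat\vartheta-\vartheta|_{\mathcal K}^2\le CHTB_1^2=o(\sigma^2).\tag{B.3}
$$

**3. The proof of (i).** All terms in (B.2) tend to zero. Moreover, $\gamma_V>2-\kappa_1>1$. By Theorem 4.3(i) and the independence of the groups, the first term of (B.1) is asymptotically normal, with standard deviation at least $cs_\circ$. By Theorem 4.2(i) and (B.3), the ratio of $\widehat s$ to this standard deviation tends to one. All these statements are uniform over the null models.

**4. The proof of (ii).** Take $\boldsymbol\mu=0$, and use (2) with $f\equiv1$ in every group. This Gaussian process belongs to $\mathcal S^+$ by (A.7). It has $\beta_k=dB^{-\alpha}\sum_tw_t\asymp dTB^{-\alpha}$, and the condition in (ii) gives $\sigma=o(\beta_k)$. Also, $\rho\sigma^2\asymp\beta_k^2B/T=o(\beta_k^2)$.

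By (A.7), (A.10), (B.2) and (B.3), the positive second term of (B.1) dominates both $\widehat s$ and the other terms. The rejection probability tends to one.

**5. The proof of (iii).** For white noise, $\beta_k=0$ and the $\vartheta_{t,k}$ are orthogonal. Hence the first term of (B.1) is $O_p(s_\circ)$, and so is $\widehat s$ by (B.3). The last term is $o_p(s_\circ)$. The third term is centered normal, with standard deviation of order $s_\circ B_1/\sqrt T\gg s_\circ$. The rejection probability tends to $1/2$. ∎

## References

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1, 19–42.

Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. *Ann. Statist.* 14, 1171–1179.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2309–2352.

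Fischer, J. (2019). Quantitative normal approximation for sums of random variables with multilevel local dependence structure. arXiv:1905.10273.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49, 1081–1112.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8, 273–303.

Shao, X. (2010). The dependent wild bootstrap. *J. Amer. Statist. Assoc.* 105, 218–235.

Wang, R. and Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. *Ann. Statist.* 48, 2728–2758.

Wang, X., Zhou, L., Liu, J. and Feng, L. (2026). High-dimensional change point analysis for temporally dependent data. arXiv:2607.20828.

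Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 14150–14154.

Xiao, H. and Wu, W. B. (2012). Covariance matrix estimation for stationary time series. *Ann. Statist.* 40, 466–493.

Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.

Zhang, D. and Wu, W. B. (2017). Gaussian approximation for high dimensional time series. *Ann. Statist.* 45, 1895–1919.

Zhang, S., Chen, S. X. and Qiu, Y. (2025). Mean tests for high-dimensional time series. *Statist. Sinica* 35, 171–201.

Zhang, Y. (2025). ANOVA for high-dimensional non-stationary time series. arXiv:2509.09079.

Zhang, Y. (2026). Tests for independence of high-dimensional nonstationary time series. arXiv:2606.08498.

Zhang, Y., Paparoditis, E. and Politis, D. N. (2024). Simultaneous statistical inference for second order parameters of time series under weak conditions. *Ann. Statist.* 52.
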